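# On n-cyclically monotone operators and bifunctions whose order no convex regularization can raise

Claude

*Autonomous unpublished manuscript*

**Abstract** A Lipschitz operator on a Hilbert space becomes cyclically monotone of any prescribed finite order when a large multiple of the identity is added to it. We show that without Lipschitz continuity the order may resist every convex regularization. For each $n\ge2$, every Banach space of dimension at least two carries a continuous $n$-cyclically monotone operator that is not, on any nonempty open set, the difference of two $(n+1)$-cyclically monotone operators. In particular, adding the subdifferential of a continuous convex function never raises its order, even locally. The operator may have any modulus of continuity $\omega$ with $\omega(t)/t\to\infty$ as $t\to0$, and in Hilbert spaces this condition is optimal. In $\mathbb R^d$, $d\ge2$, a generic continuous $n$-cyclically monotone operator is nowhere such a difference. We deduce a corresponding result for bifunctions that vanish on the diagonal and are convex and lower semicontinuous in the second variable.

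**Keywords** $n$-cyclic monotonicity · maximal monotone operator · monotone bifunction · regularization · decomposition of monotone operators

## 1 Introduction

Let $X$ be a real Banach space and $n\ge2$. An operator $T:X\rightrightarrows X^*$ is $n$-cyclically monotone if
$$\sum_{i=1}^n\langle x_i^*,x_{i+1}-x_i\rangle\le0\qquad\text{whenever }x_i^*\in T(x_i)\text{ and }x_{n+1}=x_1 .$$
These conditions, studied by Asplund [3], form a scale that begins with the monotone operators. By Rockafellar's theorem [14], it ends with the subdifferentials of convex functions and their restrictions. The intermediate classes have been investigated through Fitzpatrick functions [4], maximality and extension properties [5,7,9], and variational representations [11].

Alizadeh, Bianchi, Hadjisavvas and Pini [2] developed the corresponding theory for bifunctions. Their theorem on maximality of order $n$ [2, Theorem 5] assumes cyclic monotonicity of order $2n-2$. This suggests asking whether a higher order can be obtained by regularization, as in the Tikhonov and Bregman methods:

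*If $T$ is $n$-cyclically monotone, is there a continuous convex function $f$ such that $T+\partial f$ is $(n+1)$-cyclically monotone, at least locally?*

The question is also one of structure. The decompositions of Asplund [3] and of Borwein and Wiersma [6] describe monotone operators up to a subdifferential (see also [15]). We are asking how much of the scale remains when operators are regarded in this way.

The standard examples point to a positive answer. The planar rotation through $\pi/n$ is $n$-cyclically but not $(n+1)$-cyclically monotone [3,4]. However, like every Lipschitz mapping, it reaches any finite order after the addition of a multiple of the identity. Moreover, in the plane the derivative of any monotone mapping can locally be corrected at almost every point (Remark 2). To our knowledge the question has not been settled for any $n$.

We prove that the answer is negative for every $n\ge2$ and in every Banach space of dimension at least two. It remains negative if $\partial f$ is replaced by an arbitrary $(n+1)$-cyclically monotone operator whose domain contains an open set (Theorem 2). Thus the vector spaces spanned by the classes of the scale are all different, on every nonempty open set. In Hilbert spaces we determine exactly the moduli of continuity for which this happens (Corollary 1), and in finite dimensions we show that it is the typical situation (Corollary 2).

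The proof is a planar construction. We insert into the identity many small vortices of relative strength $\tau$, which can be detected by cycles of length $n+1$ but not by cycles of length $n$. Correcting them forces the range of the corrected operator to occupy an area of order $\tau$. Inserting them uses up only an area of order $\tau^2$ in the range of the original operator. We then iterate with $\sum\tau_k=\infty$ and $\sum\tau_k^2<\infty$. Repeated insertion of rescaled patterns is familiar from counterexamples to $L^1$ estimates, as in [10], and the relation between the Jacobian of a monotone mapping and the area of its range is studied in [1]. The new ingredients are the vortex and the estimate that detects it.

Section 2 fixes notation and collects elementary facts. Section 3 constructs the vortex by means of an $n$-cyclically monotone bifunction. Section 4 carries out the iteration in the plane. The main results are in Section 5.

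## 2 Preliminaries

Single-valued operators will be called mappings. A *cycle* of length $k$ is a sequence $C=(x_1,\dots,x_k)$, with the convention $x_{k+1}=x_1$. For a mapping $T$ we write
$$\Phi_T(C)=\sum_{i=1}^k\langle Tx_i,x_{i+1}-x_i\rangle .$$
If $T$ is continuous, we also write
$$\int_{[x,y]}T=\int_0^1\langle T(x+t(y-x)),y-x\rangle\,dt,\qquad \oint_CT=\sum_{i=1}^k\int_{[x_i,x_{i+1}]}T .$$

A $k$-cyclically monotone operator is $j$-cyclically monotone for $2\le j\le k$. Constants and subdifferentials of convex functions are $k$-cyclically monotone for all $k$. The property is preserved by sums, by positive multiples, and by the substitution $y\mapsto L^*T(x_0+Ly)$, where $L$ is bounded and linear.

A bifunction $F:O\times O\to\mathbb R$, with $O\subseteq X$, is *$k$-cyclically monotone* if $\sum_iF(x_i,x_{i+1})\le0$ for all cycles of length $k$ in $O$. In that case the operator
$$A^F(x)=\{x^*\in X^*:\ F(x,y)\ge\langle x^*,y-x\rangle\ \ \forall y\in O\},\qquad x\in O,$$
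is $k$-cyclically monotone, as one sees by adding the defining inequalities [2, Theorem 2].

**Definition 1** Let $O\subseteq X$ be nonempty and open. A mapping $T$ belongs to $\mathscr D_k(O)$ if there are $k$-cyclically monotone operators $S_1,S_2$ such that $Tx\in S_1(x)-S_2(x)$ for all $x\in O$.

By passing to selections, we may always take $S_1,S_2$ to be mappings on $O$. Hence $\mathscr D_k(O)$ is the vector space spanned by the $k$-cyclically monotone mappings on $O$. If $S$ has nonempty values on $O$ and both $S$ and $T+S$ are $k$-cyclically monotone there, then $T\in\mathscr D_k(O)$.

Suppose now that $X$ is a Hilbert space with identity $I$, and put $q(C)=\sum_i|x_{i+1}-x_i|^2$. Then $\Phi_I(C)=-q(C)/2$. For $\alpha>0$, we call $T$ *$\alpha$-strongly $k$-cyclically monotone* if $T-\alpha I$ is $k$-cyclically monotone, that is, if $\Phi_T(C)\le-\alpha q(C)/2$ for all cycles of length $k$.

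**Lemma 1** *Let $C$ be a cycle of length $k$ in a Hilbert space, with $\operatorname{diam}C>0$.*

*(i) If $U$ is $L$-Lipschitz, then $|\Phi_U(C)|$ and $|\oint_CU|$ are at most $kLq(C)/2$. In particular, $U+kLI$ is $k$-cyclically monotone.*

*(ii) If $U$ is bounded, then $|\Phi_U(C)|\le k\|U\|_\infty\, q(C)/(2\operatorname{diam}C)$.*

*Proof* The perimeter $p$ of $C$ satisfies $2\operatorname{diam}C\le p$ and $p^2\le kq(C)$. After subtracting the constant $Ux_1$, both quantities in (i) are bounded by $Lp\operatorname{diam}C\le Lp^2/2$. For (ii), use $|\Phi_U(C)|\le\|U\|_\infty p$ and $p\le p^2/(2\operatorname{diam}C)$. ∎

A *modulus* is a nondecreasing function $\omega:(0,1]\to(0,\infty)$ with $\omega(0+)=0$. Set
$$[U]_\omega=\sup_{0<\|x-y\|\le1}\frac{\|Ux-Uy\|}{\omega(\|x-y\|)},\qquad \|U\|_\omega=\|U\|_\infty+[U]_\omega .$$
We say that $U$ *has modulus $\omega$* if $[U]_\omega\le1$. We will mostly assume that
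$$\lim_{t\to0}\omega(t)/t=\infty. \tag{1}$$
If $U$ is $L$-Lipschitz, then $[U]_\omega\le\sup_t\min\{Lt,2\|U\|_\infty\}/\omega(t)$. Hence, under (1),
$$\|U_i\|_\infty\to0\ \text{ and }\ \sup_i\operatorname{Lip}U_i<\infty\quad\Longrightarrow\quad\|U_i\|_\omega\to0. \tag{2}$$

In $\mathbb R^2$, $B_R$ denotes the open disc with centre $0$ and radius $R$, $|A|$ denotes area, and $\operatorname{curl}T=\partial_1T_2-\partial_2T_1$. We fix a smooth radial probability density $\kappa$ supported in $B_1$ and put $\kappa_\rho=\rho^{-2}\kappa(\cdot/\rho)$.

A monotone mapping on an open subset of $\mathbb R^d$ is locally bounded and almost everywhere differentiable, hence measurable (see [1]). If a locally integrable mapping $S$ is $k$-cyclically monotone outside a null set, then $S*\kappa_\rho$ is $k$-cyclically monotone wherever it is defined, because
$$\Phi_{S*\kappa_\rho}(C)=\int\Phi_S(C-z)\kappa_\rho(z)\,dz .$$

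If $S$ is smooth and monotone, the symmetric part $(DS)^s$ of its derivative is positive semidefinite. In the plane,
$$\det DS=\det(DS)^s+\tfrac14(\operatorname{curl}S)^2, \tag{3}$$
so both $\det DS$ and $\operatorname{div}S$ are nonnegative. If $S$ is also strongly monotone, then it is injective and $\int_A\det DS=|S(A)|$.

## 3 Cycles of length $n$ and of length $n+1$

In this section and the next one, $X=\mathbb R^2$, the integer $n\ge2$ is fixed, and $m=n+1$.

### 3.1 Two estimates for $m$-cyclically monotone mappings

Write $\operatorname{osc}S=\sup_{x,y\in B_2}|Sx-Sy|$.

**Lemma 2** *If $S$ is smooth and $3$-cyclically monotone on $B_9$, then $\operatorname{osc}S\le19\int_{B_7}\operatorname{div}S$.*

*Proof* Let $x,y\in B_2$. The cycle $(x,y,z)$ gives
$$\langle Sy-Sx,z-y\rangle\le\langle Sz-Sx,z-x\rangle ,$$
and the right-hand side is nonnegative. The positive part of the left-hand side has integral $\frac23|Sy-Sx|$ over $\{|z-y|<1\}$. This disc lies in $\{|z-x|<5\}\subseteq B_7$. Integrating by parts, we get
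$$\tfrac23|Sy-Sx|\le\int_{|z-x|<5}\langle Sz-Sx,z-x\rangle\,dz=\int_{|z-x|<5}\frac{25-|z-x|^2}{2}\operatorname{div}S(z)\,dz ,$$
which proves the lemma. ∎

The next estimate bounds the circulation around an $m$-gon. Its main term does not involve the parts of the sides near the vertices.

**Lemma 3** *Let $S$ be continuous, bounded and $m$-cyclically monotone on $B_2$. Let $C=(x_1,\dots,x_m)$ be a cycle in $B_2$ and $0<\delta<1/2$. Put $e_j=x_{j+1}-x_j$, $y_j=x_j+\delta e_j$ and $z_j=x_{j+1}-\delta e_j$. Then*
$$\Big|\oint_CS\Big|\le\sum_{j=1}^m\langle Sz_j-Sy_j,e_j\rangle+12m\delta\operatorname{osc}S .$$

*Proof* Subtracting a constant, we may assume that $|S|\le\operatorname{osc}S$ on $B_2$. The function $t\mapsto\langle S(x_j+te_j),e_j\rangle$ is nondecreasing and $|e_j|\le4$. Therefore
$$\oint_CS\le\sum_j\langle Sz_j,e_j\rangle+4m\delta\operatorname{osc}S .$$
Since $y_{j+1}-y_j=(1-\delta)e_j+\delta e_{j+1}$, the cycle $(y_1,\dots,y_m)$ gives
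$$\sum_j\langle Sy_j,e_j\rangle\le\delta\sum_j\langle Sy_j,e_j-e_{j+1}\rangle\le8m\delta\operatorname{osc}S .$$
These inequalities yield the upper bound for $\oint_CS$. Reversing $C$ changes the sign of the circulation and leaves the bound unchanged. ∎

### 3.2 An $n$-cyclically monotone bifunction with a vortex

Let $P$ be a regular $m$-gon inscribed in the unit circle, with vertices $p_1,\dots,p_m$ in counterclockwise order. From now on $e_j=p_{j+1}-p_j$, and $\nu_j$ is the outer unit normal to the side $[p_j,p_{j+1}]$. We take $\nu_1=(1,0)$. Put
$$a=\cos(\pi/m)\ge\tfrac12,\qquad \lambda_j(x)=\langle\nu_j,x\rangle-a .$$
The set $\Theta_j=\{x:\lambda_j(x)=\max_i\lambda_i(x)\}$ is the sector of angle $2\pi/m$ spanned by $p_j$ and $p_{j+1}$.

Let $K$ be the union of the two closed discs of radius $1/(10m)$ centred at $0$ and at $5\nu_1$. The first lies in the interior of $P$, and the second in the interior of $\Theta_1$. Put
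$$\chi=\kappa_{1/(10m)}-\kappa_{1/(10m)}(\cdot-5\nu_1),\qquad V(x_1,x_2)=\Big(0,\int_{-\infty}^{x_1}\chi(t,x_2)\,dt\Big).$$
Then $V$ is smooth, has compact support in $B_6$, and satisfies $\operatorname{curl}V=\chi$. Let $L$ be its Lipschitz constant. For every cycle $C$, Green's formula gives
$$\oint_CV=\int_K\operatorname{ind}(C,x)\chi(x)\,dx , \tag{4}$$
where $\operatorname{ind}$ is the winding number of the closed polygonal line. If $C$ has length $n$, then $|\oint_CV|\le2n$. The circulation vanishes if the convex hull of $C$ misses $K$.

Let $D_j$ be the open disc with centre $2\nu_j$ and radius $9/5$. Its closure lies in $\{1/5\le|x|<4\}$ and misses $K$. The function
$$b_j^0(x)=\tfrac12(1-|x|^2)+2\lambda_j(x)=\tfrac12\big(5-4a-|x-2\nu_j|^2\big)$$
is negative outside $D_j$, since $5-4a\le3$. It vanishes at $p_j$ and $p_{j+1}$, which therefore belong to $D_j$, and it is negative at the other vertices of $P$.

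On a neighbourhood of $\overline{D_j}$ the field $V$ is a gradient. We can thus write $V=\nabla\psi_j+v_j$ there, with a constant vector $v_j$ and a smooth function $\psi_j$ vanishing at $p_j$ and $p_{j+1}$. For $r\ge0$ put
$$b_j^r=b_j^0-r\psi_j\ \text{ on }\overline{D_j},\qquad b^r(x)=\max\big(\{0\}\cup\{b_j^r(x):x\in D_j\}\big).$$
We only consider $r$ so small that $rL\le1/2$ and that each $b_j^r$ is negative on $\partial D_j$ and at the vertices of $P$ in $\overline{D_j}$ other than $p_j,p_{j+1}$. Then $b^r$ is Lipschitz, and it vanishes outside $\bigcup_jD_j$ and at every vertex of $P$. Also $b^r\to b^0$ uniformly as $r\to0$.

Define the bifunctions
$$\Gamma_r(x,y)=\int_{[x,y]}(I+rV)+b^r(y)-b^r(x),\qquad F_r(x,y)=2\,\Gamma_r\Big(x,\frac{x+y}2\Big).$$

**Lemma 4** *For all $x,e\in\mathbb R^2$, the function $t\mapsto\Gamma_r(x,x+te)$ is convex. For $x=p_j$ and $e=e_j$, it is affine on $[0,1]$.*

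*Proof* The function $g(t)=\int_{[x,x+te]}(I+rV)$ is convex, because $I+rV$ is monotone. On $D_j$ we have $I+rV+\nabla b_j^r=2\nu_j+rv_j$, a constant. Hence $g(t)+b_j^r(x+te)$ is affine as long as $x+te\in D_j$. It follows that $g(t)+b^r(x+te)$ is locally a maximum of convex functions, and so it is convex.

On the side $[p_j,p_{j+1}]$, this convex function majorizes the affine function $g(t)+b_j^r(p_j+te_j)$ and agrees with it at both endpoints. The two therefore coincide. ∎

**Proposition 1** *For all sufficiently small $r>0$, the bifunction $F_r$ is $n$-cyclically monotone on $\mathbb R^2$.*

*Proof* With $z=(x+y)/2$, put
$$J_r(x,y)=\Gamma_r(x,y)-F_r(x,y)=\Gamma_r(z,y)-\Gamma_r(x,z).$$
By Lemma 4, $J_r\ge0$. The identity contributes $|x-y|^2/4$ to $J_r$, and the contribution of $rV$ has absolute value at most $rL|x-y|^2/4$. Thus
$$J_r(x,y)\ge\tfrac18|x-y|^2-2b^r(z). \tag{5}$$
For every cycle $C$ we have $\sum_iF_r(x_i,x_{i+1})=r\oint_CV-\sum_iJ_r(x_i,x_{i+1})$.

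Suppose that the assertion fails. Then there are positive $r_k\to0$ and cycles $C_k=(x_1^k,\dots,x_n^k)$ with
$$0\le\sum_iJ_{r_k}(x_i^k,x_{i+1}^k)<r_k\oint_{C_k}V\le2nr_k . \tag{6}$$
The convex hull of each $C_k$ meets $K$, and by (5) the sides of the $C_k$ have bounded length. We may therefore assume that $C_k$ converges to a cycle $C$. By (6), $J_0$ vanishes on every side of $C$.

Assume first that $C$ reduces to a point. This point lies in $K$, and all $b^r$ vanish on a fixed neighbourhood of $K$. For large $k$, relations (5), (6) and Lemma 1 give $q(C_k)/8<r_knLq(C_k)/2$, which is impossible.

Otherwise, every point of the polygonal line $C$ lies on a side of positive length. We have $J_0(x,y)=h_0(x)+h_0(y)-2h_0(z)$, where
$$h_0(x)=\tfrac12|x|^2+b^0(x)=\max\big\{\tfrac12|x|^2,\ \tfrac12+2\lambda_1(x),\dots,\tfrac12+2\lambda_m(x)\big\}.$$
So $h_0$ is affine on each side of $C$. On a side of positive length, a function that attains this maximum at the midpoint must, by convexity, equal $h_0$ on the whole side. That function cannot be $|x|^2/2$, so it is $\frac12+2\lambda_j$ for some $j$. Hence the side lies in $\Theta_j\cap D_j$.

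Consequently $C$ lies in $B_4\setminus K$, and each of its sides subtends an angle of at most $2\pi/m$ at the origin. Since $n<m$, we get $\operatorname{ind}(C,0)=0$. It follows that $\operatorname{ind}(C,\cdot)=0$ on both discs of $K$. For large $k$ the linear homotopy from $C_k$ to $C$ misses $K$, so (4) gives $\oint_{C_k}V=0$. This contradicts (6). ∎

Fix such an $r>0$, depending only on $n$, and write $\Gamma=\Gamma_r$. At the points where $b^r$ is differentiable, define
$$W=I+rV+\nabla b^r .$$
Lemma 4 gives $\langle Wx,y-x\rangle\le F_r(x,y)$ for all $y$, that is, $Wx\in A^{F_r}(x)$. Hence $W$ is $n$-cyclically monotone on a set of full measure. Moreover, $W-I$ is bounded and vanishes outside $B_6$.

### 3.3 The basic cell

We now combine a small multiple of $W$ with the gradient of a convex function that has a crease along each side of $P$.

**Proposition 2** *There are constants $c_0,C_0>0$, depending only on $n$, with the following property. For every $\tau\in(0,1/4]$ and $\beta>0$ there are a smooth mapping $M:\mathbb R^2\to\mathbb R^2$ and a compact set $Z\subset B_9$ such that:*

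*(i) $M$ is $\tau^2$-strongly $n$-cyclically monotone, $M-I$ has compact support in $B_9$, and $\|M-I\|_\infty\le C_0$;*

*(ii) $\operatorname{curl}M=0$ outside $Z$, and $\int_Z\det DM\le C_0\tau^2$;*

*(iii) if $S_1,S_2$ are smooth and $m$-cyclically monotone on $B_9$, and $|S_1-S_2-M|\le c_0\tau$ there, then $S=S_1+S_2$ satisfies*
$$\int_Z\det D(M+S)+\beta\int_{B_9}\operatorname{div}S\ \ge\ c_0\tau .$$

*Proof* Consider the convex function
$$h(x)=\max\big\{0,\lambda_1(x),\dots,\lambda_m(x),\tfrac12(|x|^2-36)\big\}.$$
It equals $\max\{0,\lambda_j\}$ on $\Theta_j\cap B_6$, and $\nabla h=I$ outside $B_8$. Choose $\delta\in(0,1/2)$ with $29m\delta\le\beta$. For $\rho\in(0,1/8)$, to be taken small in terms of $n$, $\tau$ and $\delta$, put
$$M=\tau\,W*\kappa_\rho+\tau^2I+(1-\tau-\tau^2)\nabla(h*\kappa_\rho).$$
Since $I*\kappa_\rho=I$, assertion (i) holds with a bound $C_1$ for $\|M-I\|_\infty$ that depends only on $n$.

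Let $K_\rho$ be the closed $\rho$-neighbourhood of $K$, and define
$$N_j=\{\sigma(p_j+te_j):\ \delta\le t\le1-\delta,\ |\sigma-1|\le\rho/a\},\qquad Z=K_\rho\cup N_1\cup\dots\cup N_m .$$
The trapezoids $N_j$ are pairwise disjoint and lie in $B_2$. For small $\rho$, the $2\rho$-neighbourhood of $N_j$ lies in $\Theta_j\cap B_6$. Hence on $N_j$ the vector $\nabla(h*\kappa_\rho)$ is parallel to $\nu_j$, and
$$D^2(h*\kappa_\rho)=\varphi(\lambda_j)\,\nu_j\otimes\nu_j . \tag{7}$$
Here $\varphi$ is the one-dimensional marginal of $\kappa_\rho$, a probability density supported in $[-\rho,\rho]$. Let $u_j=e_j/|e_j|$.

We prove (ii). The function $\operatorname{curl}M=\tau r\,\chi*\kappa_\rho$ is supported in $K_\rho$. Near each disc of $K$, the function $h$ is affine and $b^r=0$. Thus, for small $\rho$, we have $\|DM\|\le\frac32\tau+\tau^2\le2\tau$ on $K_\rho$, and $\det DM\le4\tau^2$ there.

Next, Lemma 4 gives, wherever $W$ is defined,
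$$-\delta^{-1}\Gamma(x,x-\delta e_j)\le\langle Wx,e_j\rangle\le\delta^{-1}\Gamma(x,x+\delta e_j).$$
Both bounds are continuous in $x$. By Lemma 4 again, both equal $\Gamma(p_j,p_{j+1})$ when $x=p_j+te_j$ and $\delta\le t\le1-\delta$. So the oscillation of $\langle W*\kappa_\rho,u_j\rangle$ on $N_j$ tends to $0$ with $\rho$.

For small $\rho$, the oscillation of $\langle M,u_j\rangle$ on $N_j$ is therefore at most $5\tau^2$. Since $|M|\le2+C_1$ on $N_j$, we obtain
$$\int_{N_j}\det DM=|M(N_j)|\le10(2+C_1)\tau^2 .$$
This proves (ii), with a suitable $C_0\ge C_1$.

We prove (iii) with $c_0=r/26$. Let $|t|\le\rho$ and $\sigma=1+t/a\in[3/4,5/4]$. The polygon $\sigma P$ lies in $B_2$, contains the component of $K_\rho$ around $0$, and misses the other component. Hence the circulation of $M$ around it equals $\tau r$. Its perimeter is less than $13$, so the circulation of $S_1-S_2$ is at least $\tau r/2$.

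Apply Lemmas 2 and 3 to $S_1$ and to $S_2$ on this polygon. The shortened sides in Lemma 3 are the segments $N_j\cap\{\lambda_j=t\}$, and $|\sigma e_j|\le4$. We get
$$\frac{\tau r}2\le4\sum_j\int_{N_j\cap\{\lambda_j=t\}}\langle DS\,u_j,u_j\rangle\,d\mathcal H^1+228m\delta\int_{B_9}\operatorname{div}S ,$$
where $\mathcal H^1$ is arc length. Multiplying by $\varphi(t)$ and integrating in $t$ yields
$$\frac{\tau r}2\le4\sum_j\int_{N_j}\varphi(\lambda_j)\langle DS\,u_j,u_j\rangle+228m\delta\int_{B_9}\operatorname{div}S . \tag{8}$$
By (7), $(DM)^s\ge\frac12\varphi(\lambda_j)\nu_j\otimes\nu_j$ on $N_j$. The determinant is increasing on positive semidefinite matrices, so (3) gives
$$\det D(M+S)\ge\det\Big(\tfrac12\varphi(\lambda_j)\nu_j\otimes\nu_j+(DS)^s\Big)\ge\tfrac12\varphi(\lambda_j)\langle DS\,u_j,u_j\rangle\quad\text{on }N_j .$$
Also $\det D(M+S)\ge0$ on the rest of $Z$. Inserting this in (8) and dividing by $8$ gives (iii). ∎

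Copies of the cell can be placed side by side, at a distance independent of $\tau$ and $\beta$. Put $\Lambda=18+2nC_0$.

**Lemma 5** *Let $M$ be as in Proposition 2, $U=M-I$, and $Y\subseteq\Lambda\mathbb Z^2$. Then $M^Y=I+\sum_{z\in Y}U(\cdot-z)$ is $\tau^2$-strongly $n$-cyclically monotone.*

*Proof* The discs $z+B_9$ are at mutual distance at least $2nC_0$, so $\|M^Y-I\|_\infty\le C_0$. Let $C$ be a cycle of length $n$. If $\operatorname{diam}C\ge2nC_0$, Lemma 1(ii) gives $\Phi_{M^Y}(C)\le-q(C)/4$. Otherwise, at most one of the discs contains vertices of $C$. At the vertices, $M^Y$ then agrees with $I$ or with a single mapping $z+M(\cdot-z)$, and Proposition 2(i) applies. ∎

## 4 The special case of the plane

Fix a modulus $\omega$ satisfying (1).

**Definition 2** A pair $(T,\Omega)$ is *admissible* if $T:\mathbb R^2\to\mathbb R^2$ is smooth and $\alpha$-strongly $n$-cyclically monotone for some $\alpha>0$, $T-I$ has compact support in $B_1$, and $\Omega\subseteq B_1$ is an open set on which $\operatorname{curl}T=0$. Its *mass* is $\mu(T,\Omega)=\int_\Omega\det DT$.

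The next proposition is the inductive step. Put $c_1=c_0/(25\Lambda^2)$.

**Proposition 3** *Let $(T,\Omega)$ be admissible with $\mu(T,\Omega)\ge1$, and let $\tau\in(0,1/4]$ and $\varepsilon>0$. Then there are a compact set $Z'\subset\Omega$, an admissible pair $(T',\Omega\setminus Z')$ and a number $\eta>0$ such that:*

*(i) $T'-T$ has compact support in $\Omega$, and $\|T'-T\|_\omega\le\varepsilon$;*

*(ii) $\mu(T',\Omega\setminus Z')\ge\mu(T,\Omega)-C_0\tau^2$;*

*(iii) if $S_1,S_2$ are smooth and $m$-cyclically monotone on $B_1$, and $|S_1-S_2-T'|\le\eta$ there, then $S=S_1+S_2$ satisfies*
$$\int_{Z'}\det D(T'+S)+\tau^2\int_{B_1}\operatorname{div}S\ \ge\ c_1\tau .$$

*Proof* Let $\alpha$ be as in Definition 2, and $L_0=\sup\|DT\|$. Since the Jacobian determinant is a divergence, its integral over a bounded open set is unchanged by smooth perturbations with compact support in that set. In particular, $\mu(T,\Omega)\le\int_{B_1}\det DT=\pi$.

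*Step 1: making $T$ affine on some squares.* Consider the closed squares of a grid of side $\ell$ that are contained in $\Omega$. On each of them, $T=\nabla g$ for a smooth $g$. Let $g_2$ be the second order Taylor polynomial of $g$ at the centre, and let $Q$ be the concentric closed square of side $\ell/2$. Replace $g$ by $g+\zeta(g_2-g)$, where $\zeta$ is a rescaled copy of a fixed cutoff function, equal to $1$ near $Q$ and supported in the interior of the grid square. Call the resulting mapping $\tilde T$.

For $i=0,1,2$ we have $|D^i(g_2-g)|=O(\ell^{3-i})$ and $|D^i\zeta|=O(\ell^{-i})$, uniformly over the squares. Hence $\|\tilde T-T\|_\infty=O(\ell^2)$ and $\operatorname{Lip}(\tilde T-T)=O(\ell)$. Clearly $\operatorname{curl}\tilde T=0$ on $\Omega$.

On each $Q$, the derivative $D\tilde T$ is a constant symmetric matrix $H_Q$, namely the value of $DT$ at the centre. Thus $\alpha I\le H_Q\le L_0I$. By convergence of Riemann sums, $\sum_Q|Q|\det H_Q\to\mu(T,\Omega)/4$ as $\ell\to0$.

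Using Lemma 1(i) and (2), fix $\ell$ so small that $\tilde T$ is $(\alpha/2)$-strongly $n$-cyclically monotone, $\|\tilde T-T\|_\omega\le\varepsilon/2$, and
$$\tfrac15\le\sum_Q|Q|\det H_Q\le1 . \tag{9}$$

*Step 2: inserting the cells.* Take $M$ and $Z$ from Proposition 2 with $\beta=\tau^2/L_0$, and put $U=M-I$. Let $s>0$ be small. For each $Q$, let $R=R_Q=H_Q^{1/2}$, and let $Q'$ be the concentric closed square of side $\ell/4$. Let $Y_Q$ consist of those $z\in\Lambda\mathbb Z^2$ for which the *cell*
$$sR^{-1}\big(z+[-\Lambda/2,\Lambda/2]^2\big)$$
lies in $Q'$. Define
$$T'(x)=\tilde T(x)+\sum_Q\sum_{z\in Y_Q}sR_Q\,U\big(s^{-1}R_Qx-z\big),\qquad Z'=\bigcup_Q\bigcup_{z\in Y_Q}sR_Q^{-1}(z+Z).$$
The summands have disjoint supports. Hence $\|T'-\tilde T\|_\infty=O(s)$, while $\operatorname{Lip}(T'-\tilde T)\le L_0\operatorname{Lip}U$ for all $s$. By (2), assertion (i) holds for small $s$.

On $Q$ we have
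$$T'(x)=\text{const}+sR\,M^{Y_Q}(s^{-1}Rx). \tag{10}$$
Thus $DT'=R\,(DM^{Y_Q})\,R$ there, and it follows that $\operatorname{curl}T'=0$ on $\Omega\setminus Z'$.

Let $C$ be a cycle of length $n$. There are three cases.

- If $\operatorname{diam}C\ge\ell/8$, Lemma 1(ii) gives $\Phi_{T'}(C)\le-\alpha q(C)/8$, provided $s$ is small. The required smallness does not depend on $C$.
- If no vertex of $C$ lies in any $Q'$, then $\Phi_{T'}(C)=\Phi_{\tilde T}(C)\le-\alpha q(C)/4$.
- In the remaining case, $C$ lies in a single $Q$. Then (10) and Lemma 5 give $\Phi_{T'}(C)\le-\tau^2q(RC)/2\le-\alpha\tau^2q(C)/2$.

So $(T',\Omega\setminus Z')$ is admissible.

*Step 3: the estimates.* Assign to each cell in $Q$ the weight $w_Q=s^2\det R_Q$, and let $w$ be the sum of the weights of all cells. A cell has area $s^2\Lambda^2/\det R_Q$, and $|Q'|=|Q|/4$. Hence
$$w\to\frac1{4\Lambda^2}\sum_Q|Q|\det H_Q\qquad\text{as }s\to0 .$$
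By (9), we may fix $s$ so that, in addition to the previous requirements,
$$\frac1{25\Lambda^2}\le w\le1 . \tag{11}$$

In a given cell, use the variable $\xi\in B_9$ defined by $x=sR^{-1}(z+\xi)$. For a mapping $S$ put $\hat S(\xi)=s^{-1}R^{-1}S(x)$. This operation preserves $m$-cyclic monotonicity, and by (10) it transforms $T'$ into $M$ plus a constant. Moreover $D\hat S=R^{-1}(DS)R^{-1}$ and $d\xi=s^{-2}\det R\,dx$. For smooth monotone $S$, it follows that
$$w_Q\det D\hat S\,d\xi=\det DS\,dx,\qquad w_Q\operatorname{div}\hat S\,d\xi\le L_0\operatorname{div}S\,dx . \tag{12}$$
For the inequality we used $\operatorname{div}\hat S\le\|H_Q^{-1}\|\operatorname{div}S$ and the planar identity $\|H_Q^{-1}\|\det H_Q=\|H_Q\|$.

By (11), (12) and Proposition 2(ii),
$$\int_{Z'}\det DT'=w\int_Z\det DM\le C_0\tau^2 .$$
Since $\int_\Omega\det DT'=\int_\Omega\det DT$, this proves (ii).

Finally, let $\eta=c_0\tau s\sqrt\alpha$ and let $S_1,S_2$ be as in (iii). In each cell, after a constant is subtracted from $\hat S_1$, we have $|\hat S_1-\hat S_2-M|\le c_0\tau$ on $B_9$. Apply Proposition 2(iii), multiply by $w_Q$, and sum over the cells. By (12) and (11),
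$$\int_{Z'}\det D(T'+S)+\beta L_0\int_{B_1}\operatorname{div}S\ge c_0\tau w\ge c_1\tau .$$
This is (iii). ∎

**Theorem 1** *Let $n\ge2$ and let $\omega$ be a modulus satisfying (1). There is an $n$-cyclically monotone mapping $T:\mathbb R^2\to\mathbb R^2$ such that $T=I$ outside $B_1$, $\|T-I\|_\omega\le1$, and $T\notin\mathscr D_{n+1}(B_2)$.*

*Proof* Let $\tau_k=\tau_1/k$, where $\tau_1\in(0,1/4]$ is so small that $C_0\sum_k\tau_k^2\le2$. Start from $(T_0,\Omega_0)=(I,B_1)$, which has mass $\pi$. At step $k\ge1$, apply Proposition 3 to $(T_{k-1},\Omega_{k-1})$ with
$$\tau=\tau_k,\qquad\varepsilon=2^{-k}\min\{1,\eta_1,\dots,\eta_{k-1}\}.$$
This yields $T_k$, $Z_k$, $\Omega_k=\Omega_{k-1}\setminus Z_k$ and $\eta_k$. The mass never falls below $\pi-2>1$, so the process continues indefinitely.

The mappings $T_k$ converge uniformly to an $n$-cyclically monotone mapping $T$. We have $T=I$ outside $B_1$, $\|T-I\|_\omega\le1$, and $\|T-T_k\|_\infty\le\eta_k/2$ for every $k\ge1$. The compact sets $Z_k$ are pairwise disjoint. For $N\ge k$ we have $T_N=T_k$ near $Z_k$, because all later modifications have compact support in $\Omega_k$.

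Suppose that $T=S_1-S_2$ on $B_2$, where $S_1,S_2$ are $m$-cyclically monotone mappings. They are bounded on $B_{3/2}$, say by $b$. Fix $N$. For sufficiently small $\rho<1/2$, the mappings $S_i^\rho=S_i*\kappa_\rho$ are smooth and $m$-cyclically monotone near $\overline{B_1}$, and
$$|S_1^\rho-S_2^\rho-T_k|=|T*\kappa_\rho-T_k|\le\eta_k\quad\text{on }B_1,\qquad k=1,\dots,N .$$
Put $S=S_1^\rho+S_2^\rho$. Adding the inequalities of Proposition 3(iii) and using $\det D(T_N+S)\ge0$, we obtain
$$c_1\sum_{k=1}^N\tau_k\le\int_{B_1}\det D(T_N+S)+\Big(\sum_{k=1}^N\tau_k^2\Big)\int_{B_1}\operatorname{div}S .$$
The mapping $T_N+S$ is injective on $B_1$ and bounded there by $2+2b$. So the first integral is at most $\pi(2+2b)^2$. By the divergence theorem, the second is at most $4\pi b$. The right-hand side is thus bounded independently of $N$, whereas the left-hand side tends to infinity. This is a contradiction. ∎

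## 5 $n$-cyclic vs $(n+1)$-cyclic monotonicity

A category argument lets us pass from one disc to all open sets.

**Lemma 6** *Let $\mathscr K$ be a closed convex subset of a Fréchet space of mappings $\mathbb R^d\to\mathbb R^d$ in which convergence implies pointwise convergence. Assume that for every open ball $O$ there is $T_O\in\mathscr K\setminus\mathscr D_k(O)$. Then the elements of $\mathscr K$ that belong to $\mathscr D_k(O)$ for no nonempty open $O$ form a dense $G_\delta$ subset of $\mathscr K$.*

*Proof* Let $O$ be a ball with rational centre and radius, and $b\in\mathbb N$. Let $\mathscr K(O,b)$ be the set of $T\in\mathscr K$ that are equal on $O$ to a difference of two $k$-cyclically monotone mappings bounded by $b$.

By Tychonoff's theorem, the $k$-cyclically monotone mappings on $O$ bounded by $b$ form a compact set for pointwise convergence. Hence $\mathscr K(O,b)$ is closed.

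If $T\in\mathscr K(O,b)$ and $0<t\le1$, then $(1-t)T+tT_O$ lies in $\mathscr K$ but not in the vector space $\mathscr D_k(O)$. So $\mathscr K(O,b)$ has empty interior in $\mathscr K$.

By local boundedness of monotone mappings, an element of $\mathscr K$ lies in some $\mathscr D_k(O)$ if and only if it lies in one of the countably many sets $\mathscr K(O,b)$. Baire's theorem completes the proof. ∎

We can now prove the main result.

**Theorem 2** *Let $X$ be a real Banach space with $\dim X\ge2$, let $n\ge2$, and let $\omega$ be a modulus satisfying (1). There is an $n$-cyclically monotone, maximal monotone mapping $T:X\to X^*$ with modulus $\omega$ such that*
$$T\notin\mathscr D_{n+1}(O)\quad\text{for every nonempty open }O\subseteq X .$$
*In particular, if $f$ is a continuous convex function on a nonempty open convex set $O$, then $T+\partial f$ is not $(n+1)$-cyclically monotone on $O$.*

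*Proof* Consider the Banach space of mappings $U:\mathbb R^2\to\mathbb R^2$ with $\|U\|_\omega<\infty$. Let $\mathscr K$ be the closed convex subset on which $I+U$ is $n$-cyclically monotone. Note that $U\in\mathscr D_{n+1}(O)$ if and only if $I+U\in\mathscr D_{n+1}(O)$.

Theorem 1 provides $U_0\in\mathscr K\setminus\mathscr D_{n+1}(B_2)$. For $x_0\in\mathbb R^2$ and $0<s\le1$, put $U(x)=sU_0((x-x_0)/s)$. Dividing a segment into $\lceil1/s\rceil$ equal parts shows that $[U]_\omega\le2[U_0]_\omega$. Thus $U\in\mathscr K\setminus\mathscr D_{n+1}(x_0+B_{2s})$.

Lemma 6 now gives an $n$-cyclically monotone mapping $T_*$ of the plane that belongs to no $\mathscr D_{n+1}(O)$. It satisfies $[T_*]_\omega<\infty$, since $[I]_\omega<\infty$ by (1). After multiplication by a positive constant, $T_*$ has modulus $\omega$.

Choose a linear surjection $\Pi:X\to\mathbb R^2$ with $\|\Pi\|\le1$, and a linear right inverse $L:\mathbb R^2\to X$. The mapping $T=\Pi^*T_*\Pi$ is $n$-cyclically monotone and has modulus $\omega$. Being continuous, monotone and everywhere defined, it is maximal monotone.

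Suppose that $T=S_1-S_2$ near some $x_0\in X$, with $(n+1)$-cyclically monotone mappings $S_i$. Then the mappings
$$\xi\mapsto L^*S_i\big(x_0+L(\xi-\Pi x_0)\big),\qquad i=1,2,$$
are $(n+1)$-cyclically monotone near $\Pi x_0$, and their difference is $T_*$. This contradicts the choice of $T_*$.

The last assertion follows because $\partial f$ is $(n+1)$-cyclically monotone and has nonempty values on $O$. ∎

*Remark 1* By Theorem 2, if $\dim X\ge2$, then
$$\mathscr D_2(O)\supsetneq\mathscr D_3(O)\supsetneq\mathscr D_4(O)\supsetneq\cdots$$
for every nonempty open $O\subseteq X$. The restriction on the dimension is necessary, since monotone operators on the line are cyclically monotone.

In Hilbert spaces the condition on the modulus cannot be weakened either.

**Corollary 1** *Let $X$ be a Hilbert space with $\dim X\ge2$, let $n\ge2$, and let $\omega$ be any modulus. The following are equivalent:*

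*(i) $\liminf_{t\to0}\omega(t)/t<\infty$;*

*(ii) for every $n$-cyclically monotone $T:X\to X$ with modulus $\omega$ and every $k\ge2$, there is a continuous convex $f$ on $X$ such that $T+\partial f$ is $k$-cyclically monotone;*

*(iii) every $n$-cyclically monotone $T:X\to X$ with modulus $\omega$ belongs to $\mathscr D_{n+1}(O)$ for some nonempty open $O$.*

*Proof* (i)⇒(ii). Let $t_i\to0$ and $\omega(t_i)\le Lt_i$. Subdividing $[x,y]$ gives $|Tx-Ty|\le(|x-y|/t_i+1)Lt_i$, so $T$ is $L$-Lipschitz. By Lemma 1(i) we may take $f=kL|\cdot|^2/2$.

The implication (ii)⇒(iii) is immediate, and (iii)⇒(i) follows from Theorem 2. ∎

**Corollary 2** *Let $d,n\ge2$. Endow the set of continuous $n$-cyclically monotone mappings $\mathbb R^d\to\mathbb R^d$ with the topology of locally uniform convergence. The mappings that belong to $\mathscr D_{n+1}(O)$ for no nonempty open $O$ form a dense $G_\delta$ subset.*

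*Proof* The set is closed and convex in the Fréchet space $C(\mathbb R^d,\mathbb R^d)$. Apply Lemma 6, using the mapping of Theorem 2 as $T_O$ for every $O$. ∎

We return to bifunctions. As in [2], a monotone bifunction $F$ is called maximal monotone when $A^F$ is maximal monotone.

**Corollary 3** *Let $X$ be a real Banach space with $\dim X\ge2$, and let $n\ge2$. There is a continuous, maximal monotone and $n$-cyclically monotone bifunction $F:X\times X\to\mathbb R$, affine in the second variable and zero on the diagonal, with the following property. Let $O\subseteq X$ be nonempty, open and convex. Let $E:O\times O\to\mathbb R$ be $(n+1)$-cyclically monotone, with $E(x,x)=0$ and $E(x,\cdot)$ convex and lower semicontinuous for all $x\in O$. Then $F+E$ is not $(n+1)$-cyclically monotone on $O$.*

*Proof* Take $T$ from Theorem 2 and put $F(x,y)=\langle Tx,y-x\rangle$, so that $A^F=T$. A finite, convex and lower semicontinuous function on an open convex subset of a Banach space is continuous, hence subdifferentiable. Thus $A^E(x)\neq\emptyset$ for all $x\in O$, and $Tx+A^E(x)\subseteq A^{F+E}(x)$. If $F+E$ were $(n+1)$-cyclically monotone, then both $A^E$ and $A^{F+E}$ would be $(n+1)$-cyclically monotone. This would give $T\in\mathscr D_{n+1}(O)$. ∎

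*Remark 2* The obstruction in Theorem 1 cannot be detected by testing the derivative at almost every point. Let $T:\mathbb R^2\to\mathbb R^2$ be any monotone mapping, and let $\gamma$ be its pointwise curl. By (3), $\gamma^2\le4\det(I+DT)$ almost everywhere. Since $I+T$ is injective and locally bounded, the area formula shows that $\gamma^2$ is integrable on every disc $B$.

By Brenier's theorem [8], in the form given in [12], the gradient of a convex function $f$ carries the measure $(1+\gamma^2)\,dx$ on $B$ to Lebesgue measure on a disc of the same mass. By the Jacobian equation [13], the pointwise Hessian satisfies $\det D^2f=1+\gamma^2$ almost everywhere in $B$.

Multiplying the skew part of $DT(x)$ on both sides by $D^2f(x)^{-1/2}$ therefore gives a matrix of norm at most $1/2$. By Lemma 1(i), the linear operator $DT(x)+kD^2f(x)$ is $k$-cyclically monotone for every $k\ge2$ and almost every $x\in B$. Nevertheless, for the mapping of Theorem 1 and $B=B_2$, none of the operators $T+k\,\partial f$ is $(n+1)$-cyclically monotone on $B$.

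## References

1. Alberti, G., Ambrosio, L.: A geometrical approach to monotone functions in $\mathbb R^n$. Math. Z. **230**, 259–316 (1999)
2. Alizadeh, M.H., Bianchi, M., Hadjisavvas, N., Pini, R.: On cyclic and $n$-cyclic monotonicity of bifunctions. J. Glob. Optim. **60**, 599–611 (2014)
3. Asplund, E.: A monotone convergence theorem for sequences of nonlinear mappings. In: Nonlinear Functional Analysis, Proc. Sympos. Pure Math. **18**, Part 1, pp. 1–9. Amer. Math. Soc., Providence (1970)
4. Bartz, S., Bauschke, H.H., Borwein, J.M., Reich, S., Wang, X.: Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative. Nonlinear Anal. **66**, 1198–1223 (2007)
5. Bauschke, H.H., Wang, X.: An explicit example of a maximal 3-cyclically monotone operator with bizarre properties. Nonlinear Anal. **69**, 2875–2891 (2008)
6. Borwein, J., Wiersma, H.: Asplund decomposition of monotone operators. SIAM J. Optim. **18**, 946–960 (2007)
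7. Boţ, R.I., Csetnek, E.R.: On extension results for $n$-cyclically monotone operators in reflexive Banach spaces. J. Math. Anal. Appl. **367**, 693–698 (2010)
8. Brenier, Y.: Polar factorization and monotone rearrangement of vector-valued functions. Comm. Pure Appl. Math. **44**, 375–417 (1991)
9. Bueno, O., Cotrina, J.: On the construction of maximal $p$-cyclically monotone operators. arXiv:1912.02865 (2019)
10. Conti, S., Faraco, D., Maggi, F.: A new approach to counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions. Arch. Ration. Mech. Anal. **175**, 287–300 (2005)
11. Galichon, A., Ghoussoub, N.: Variational representations for $N$-cyclically monotone vector fields. Pacific J. Math. **269**, 323–340 (2014)
12. McCann, R.J.: Existence and uniqueness of monotone measure-preserving maps. Duke Math. J. **80**, 309–323 (1995)
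13. McCann, R.J.: A convexity principle for interacting gases. Adv. Math. **128**, 153–179 (1997)
14. Rockafellar, R.T.: On the maximal monotonicity of subdifferential mappings. Pacific J. Math. **33**, 209–216 (1970)
15. Shugart, H.: Acyclic monotone operators are not closed under addition. arXiv:2604.22570 (2026)
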